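# Sparse Parameter Recovery from Histograms of Fixed Bin Width

Claude

*Autonomous unpublished manuscript*

## 1. General Remarks and Results

When the responses of a sparse linear model are released only as histograms, [Bhowmik et al. 2016, Theorem 3.3] recover the parameter up to an error of order $\sqrt k\,\Delta$, for $k$ groups and bin width $\Delta$. This error does not decrease with the sample size. We ask whether such a floor belongs to the data or only to the estimator, once the responses carry ordinary Gaussian regression noise. For bounded covariates there is no floor, and we find the minimax rate. For sub-Gaussian covariates a floor remains, and we find its exponent.

The problem is the following.

$$\begin{aligned}&\text{Estimate:}&&\text{an }s\text{-sparse }\boldsymbol\beta_0\in\mathbb R^d\\&\text{Given:}&&\widehat{\mathbf M},\text{ and each group's counts of }y\text{ in the bins }(l\Delta,(l+1)\Delta],\ l\in\mathbb Z\\&\text{where:}&&y=\mathbf x^\top\boldsymbol\beta_0+\epsilon,\quad \epsilon\sim N(0,\rho^2)\text{ independent of }\mathbf x,\quad\rho>0\end{aligned}\tag{1}$$

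The $k$ groups are independent, and each consists of $n$ i.i.d. individuals. Row $j$ of $\widehat{\mathbf M}$ is the sample mean of $\mathbf x$ in group $j$, and $\mathbf M=E\widehat{\mathbf M}$. As in [Bhowmik et al. 2016], the restricted isometry constant satisfies $\delta_{2s}(\mathbf M)<\sqrt2-1$, and every covariate $X$ is sub-Gaussian with parameter $\sigma^2$, meaning $\log Ee^{t(X-EX)}\le\sigma^2t^2/2$. The covariate laws are otherwise unknown. We call $\theta=\mathbf x^\top\boldsymbol\beta_0$ the *signal*.

Four settings for binned responses should be distinguished:

1. the law of $y$ is unrestricted
2. the noise is matched to the bins, for example uniform on an interval of length $\Delta$
3. each response is Gaussian, with a mean known up to a finite-dimensional parameter
4. Gaussian noise is added to a signal of unknown law, as in (1)

In case 1 the parameter is only partially identified (see [Manski & Tamer 2002], and [Iwasawa & Nakanishi 2026] for released quantiles). In case 2 the bin midpoints are unbiased [Gray & Stockham 1993]. Case 3 admits consistent estimators [Rapp et al. 2019; Fotakis et al. 2021; Kalavasis et al. 2026], but in regression it requires individual covariates or a Gaussian model for them.

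For case 4, the best guarantee we know is the classical analysis of the midpoint rule [Hartman & Wintner 1948; Schneeweiss et al. 2010]. Its worst-case bias is asymptotic to $(\Delta/\pi)e^{-2\pi^2\rho^2/\Delta^2}$ as $\Delta\to0$ and does not depend on $n$. We know of no earlier result on the best possible accuracy in this case.

For $R>0$, define

$$r_n=(\log n)^{-3/4}\left(\tanh\frac{\Delta R}{4\rho^2}\right)^{2\rho\sqrt{2\log n}/\Delta}.$$

**Theorem 1.1.** *There is an estimator $\hat{\boldsymbol\beta}$, computed from the data, $\Delta$ and $s$ alone, with the following property. If the signal of each group lies in some interval of length $2R$, then for $n\ge n_0$,*

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\le C\sqrt k\,r_n$$

*with probability at least $1-k/n-2kd\,e^{-n/(5000kd\sigma^2)}$. Here $C$ and $n_0$ depend only on $R,\rho,\Delta$.*

**Theorem 1.2.** *Fix $\mathbf M,\sigma,R,\rho,\Delta$, and let $\gamma=\min_i\max_j|M_{ji}|$. Every sequence of estimators, even one that knows these quantities, satisfies*

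$$\liminf_{n\to\infty}\ \sup\ P\big(\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\ge c\,r_n/\gamma\big)\ge\tfrac12 .$$

*The supremum is over the models of Theorem 1.1 with mean matrix $\mathbf M$, and $c>0$ depends only on $R,\rho,\Delta$.*

Thus $r_n$ is the minimax rate for every admissible $\mathbf M$. The factor $\sqrt k$ is also sharp whenever some column of $\mathbf M$ has entries $O(1/\sqrt k)$. The rate is faster than any power of $1/\log n$ and slower than any power of $1/n$. It improves as the noise level increases, and not knowing $\rho$ or $R$ costs only a constant factor.

Sub-Gaussian signals behave differently. Fix $\mathbf M,\sigma,\rho$ and $\tau>0$. Consider pairs of models that have identical bin probabilities in every group, and whose signals are sub-Gaussian with parameter $\tau^2$. Let $\mathcal E(\Delta)$ be the supremum of the $\ell_2$ distance between their parameters.

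**Theorem 1.3.** *We have $\mathcal E(\Delta)>0$ for every $\Delta>0$. With $\tau_*=\min(\tau,\rho)$,*

$$\lim_{\Delta\to0}\Delta^2\log\mathcal E(\Delta)=-\frac{\pi^2}{2}\left(\tau_*+\frac{\rho^2}{\tau_*}\right)^2 .$$

The midpoint rule therefore has the optimal exponent exactly when $\tau\ge\rho$. Section 3 shows that the floor disappears at a specific doubly exponential tail decay.

The proofs rest on one observation: under Gaussian noise, a histogram is a moment sequence in the variable $e^{\Delta\theta/\rho^2}$, and $n$ individuals reveal about $\sqrt{\log n}$ of its terms. This change of variable is used for Gaussian interpolation in [Platte & Driscoll 2005]. It also underlies Stieltjes' lognormal example of moment indeterminacy, whose link with the heat equation appears in [Gómez & López-García 2007]. Pairing polynomial approximation with moment matching is an established method [Cai & Low 2011], as is absorbing a difference of variances into a mixing law [Wu & Yang 2020]. The main new ingredient is Lemma 2.2, a sharp stability bound in which only one of the two laws needs bounded support.

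The results use exactly Gaussian noise and histograms whose extreme bins have not been merged. They are asymptotic, and the constants have not been optimised.

## 2. Proofs of the Main Results

Recall that $\delta_{2s}(\mathbf A)$ is the least $\delta$ such that $\big|\|\mathbf Av\|_2^2-\|v\|_2^2\big|\le\delta\|v\|_2^2$ for all $2s$-sparse $v$. We use the following consequence of [Foucart & Rauhut 2013, Theorems 4.25 and 6.13]. There are absolute constants $C_1,C_2>0$ such that, if $\delta_{2s}(\mathbf A)\le1/2$ and $\boldsymbol\beta_0$ is $s$-sparse, then for all $\boldsymbol\beta$,

$$\|\boldsymbol\beta-\boldsymbol\beta_0\|_2\le\frac{C_1}{\sqrt s}\big(\|\boldsymbol\beta\|_1-\|\boldsymbol\beta_0\|_1\big)+C_2\|\mathbf A(\boldsymbol\beta-\boldsymbol\beta_0)\|_2.\tag2$$

For a signal law $G$, write $m(G)$ for its mean, $\bar G(t)=G((t,\infty))$, and $p_{G,\rho}(t)=P(\theta+\epsilon>t)$. Let $\varphi_\rho$ be the noise density. For two laws $G,H$ with finite means, the function $D=\bar H-\bar G$ satisfies

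$$\int D=m(H)-m(G),\qquad D*\varphi_\rho=p_{H,\rho}-p_{G,\rho}.$$

We often move the origin, after which the bin edges are $t_l=u+l\Delta$ with $|u|\le\Delta$. Put $a=\Delta/\rho^2$ and $F(t)=e^{(t-u)^2/2\rho^2}$. Expanding the square in $\varphi_\rho(t-t_l)$ gives

$$\int e^{lat}\frac{D(t)}{F(t)}\,dt=\rho\sqrt{2\pi}\;e^{l^2\Delta^2/2\rho^2+lau}\big(p_{H,\rho}(t_l)-p_{G,\rho}(t_l)\big).\tag3$$

We also record that, for real $x$,

$$\operatorname{Im}F(x\pm i\pi/a)=\pm e^{-\pi^2\rho^2/2\Delta^2}F(x)\sin\frac{\pi(x-u)}{\Delta}.\tag4$$

Unless stated otherwise, the positive constants $c,C$ depend only on $R,\rho,\Delta$ and may change from line to line. They are uniform in $u$, and uniform as the noise level varies over a compact subset of $(0,\infty)$.

Let $\mathcal P_L$ be the real span of $e^{lat}$, $|l|\le L$. For $L\ge1$ set

$$N=2L+1,\quad q=\tanh\frac{aR}4,\quad \varepsilon_N=\frac{q^N}{\sqrt N},\quad w(\zeta)=\frac{\sinh(a\zeta/2)}{\sinh(aR/2)},\quad\omega=T_N\circ w,$$

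where $T_N$ is the Chebyshev polynomial of the first kind. Define $B>R+1$ by $w(B-1)=q^{-3}$.

In the strip $|\operatorname{Im}\zeta|\le\pi/a$, we have $w(\zeta)\in[-1,1]$ only for $\zeta\in[-R,R]$. Off this segment, let $J(\zeta)$ be the root of $J+J^{-1}=2w(\zeta)$ with $|J|<1$. It is analytic, and $\omega=(J^N+J^{-N})/2$. Direct substitution gives

$$J(x\pm i\pi/a)=\mp ie^{-\psi(x)},\qquad\psi(x)=\operatorname{arcsinh}\frac{\cosh(ax/2)}{\sinh(aR/2)},\qquad e^{-\psi(0)}=q.\tag5$$

The function $\psi$ has a unique minimum at $0$, with $\psi''(0)>0$. When $|\operatorname{Re}\zeta|\ge B-1$ we have $|w|\ge q^{-3}$, and hence $|J|\le q^3$.

Let $\Gamma_X$ be the positively oriented boundary of the rectangle $|\operatorname{Re}\zeta|\le X$, $|\operatorname{Im}\zeta|\le\pi/a$. For $X=B\pm1$, the preceding facts give

$$\oint_{\Gamma_X}\frac{|d\zeta|}{|\omega(\zeta)|}\le Cq^N\int_{\mathbb R}e^{-cNx^2}dx+Cq^{3N}\le C\varepsilon_N.\tag6$$

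We begin by approximating $F$, with an error controlled on the whole line.

**Lemma 2.1.** *There are $P\in\mathcal P_L$ and a function $I$ such that $F\,\mathbf 1_{[-B,B]}-P=\omega I$ on $\mathbb R$. Moreover $|I|\le C\varepsilon_N$ on $\mathbb R$, and $|I'|\le C\varepsilon_N$ on $[-R,R]$.*

*Proof.* The zeros of $\omega$ in the strip are $N$ simple zeros $\zeta_1,\dots,\zeta_N\in(-R,R)$. Since $e^{Nat/2}\omega(t)$ is a polynomial of degree $N$ in $e^{at}$, the function $\omega$ is a constant multiple of $\prod_i\sinh(a(t-\zeta_i)/2)$. Let $K(\zeta)=(a/2)/\sinh(a\zeta/2)$ and

$$P(t)=\sum_{i=1}^N\frac{F(\zeta_i)}{\omega'(\zeta_i)}\,\omega(t)K(t-\zeta_i).$$

Each summand is a multiple of a product of $2L$ of these hyperbolic sines, so $P\in\mathcal P_L$. Take $X=B+1$ if $|t|\le B$ and $X=B-1$ otherwise, and define

$$I(t)=\frac1{2\pi i}\oint_{\Gamma_X}\frac{F(\zeta)K(\zeta-t)}{\omega(\zeta)}\,d\zeta .$$

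The residue theorem gives the stated identity. On the contour, either $|\operatorname{Re}(\zeta-t)|\ge1$ or $|\operatorname{Im}(\zeta-t)|=\pi/a$. Hence $K(\zeta-t)$ and $K'(\zeta-t)$ are bounded, as is $F(\zeta)$. Both estimates follow from (6). □

Next we show that nearly equal moments in (3) force nearly equal means.

**Lemma 2.2.** *Let $G$ be supported on $[-R,R]$, and let $H$ have second moment at most $V$. There is a constant $C_0$ such that, if $|\int e^{lat}D/F|\le e^{-C_0L}$ for all $|l|\le L+1$, then*

$$|m(H)-m(G)|\le C(1+\sqrt V)\,q^NN^{-3/2}.$$

*Proof.* On $[-1,1]$, the antiderivative $\frac{T_{N+1}}{2(N+1)}-\frac{T_{N-1}}{2(N-1)}$ of $T_N$ is $O(1/N)$. Changing variables to $w$ and integrating by parts gives, for any $g$ of bounded variation on $[-R,R]$,

$$\Big|\int_{-R}^R\omega g\Big|\le\frac CN\big(\sup|g|+\operatorname{TV}(g)\big).\tag7$$

Note that $|D|\le1$ and that $D$ has total variation at most $2$.

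Let $W(t)=\omega(t)\cosh(at/2)\in\mathcal P_{L+1}$. Both $W$ and $P$ are bounded by $C$ on $[-R,R]$. After multiplication by $e^{(L+1)at}$ they become polynomials of degree at most $2L+2$ in $e^{at}$. Bernstein's bound on the growth of a polynomial off an interval, followed by Cauchy's estimate, shows that their coefficients are at most $e^{CL}$ in modulus. We can therefore choose $C_0$ so that

$$\Big|\int WD/F\Big|+\Big|\int PD/F\Big|\le q^{2N}.$$

For $t>R$ we have $D=\bar H\ge0$ and $W>0$. For $t<-R$ we have $D=\bar H-1\le0$ and $W<0$, since $N$ is odd. Together with (7), this gives

$$\int_{|t|>R}\frac{|\omega D|}F\le\int_{|t|>R}\frac{WD}F\le q^{2N}+\Big|\int_{-R}^R\frac{WD}F\Big|\le\frac CN.\tag8$$

By Lemma 2.1,

$$\int_{-B}^BD=\int\frac{PD}F+\int_{-R}^R\frac{\omega ID}F+\int_{|t|>R}\frac{\omega ID}F .$$

The first term has modulus at most $q^{2N}$. The other two are $O(\varepsilon_N/N)$, by (7) and (8) respectively.

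On $[B-1,B]$ we have $\omega\ge w^N\ge q^{-3N}$ and $D\ge\bar H(B)$. Thus (8) gives $\bar H(B)\le Cq^{3N}$. By the Cauchy–Schwarz inequality,

$$0\le\int_B^\infty D=E_H(\theta-B)_+\le C\sqrt V\,q^{3N/2}.$$

The integral over $(-\infty,-B)$ is bounded in the same way. Adding the three pieces proves the lemma. □

We now allow the two noise levels to differ. Put $\eta=(\log n)/\sqrt n$, and let $h$ be the Hellinger distance between Bernoulli laws:

$$h(p,p')^2=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2 .$$

**Lemma 2.3.** *Let $G$ and $H$ each be supported on an interval of length $2R$, and let $\rho'>0$. Suppose that $h(p_{G,\rho}(t),p_{H,\rho'}(t))\le3\eta$ at every bin edge $t$. Then $|m(G)-m(H)|\le Cr_n$ for $n\ge n_0(R,\rho,\Delta)$.*

*Proof.* Let $z,z'$ be the centres of the two intervals, let $\lambda=\sqrt{\log n}$, and let $\bar\Phi$ be the standard normal tail. Choose edges $t_\pm$ within $\Delta$ of $z\pm\rho\lambda$.

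Both $p_{G,\rho}(t_+)$ and $1-p_{G,\rho}(t_-)$ lie between $\bar\Phi(\lambda+C)$ and $\bar\Phi(\lambda-C)$. These bounds are $n^{-1/2+o(1)}$, which is much larger than $\eta^2$. The corresponding probabilities for $(H,\rho')$ therefore agree with them within a factor $2$, and obey the same bounds with a larger $C$. On the other hand,

$$\bar\Phi\Big(\frac{t_+-z'+R}{\rho'}\Big)\le p_{H,\rho'}(t_+)\le\bar\Phi\Big(\frac{t_+-z'-R}{\rho'}\Big),$$

and similarly at $t_-$. Comparing arguments gives $|(\rho-\rho')\lambda\pm(z-z')|\le C(1+\rho')$ for both signs. For large $n$ this forces

$$|\rho-\rho'|\le C/\lambda,\qquad|z-z'|\le C.$$

In particular, replacing $\rho$ by $\rho'$ changes $r_n$ by a bounded factor. Exchanging the two pairs if necessary, we may assume $\rho\le\rho'$.

Replace $H$ by $H*N(0,\rho'^2-\rho^2)$ and $\rho'$ by $\rho$. This preserves $m(H)$ and all bin probabilities. After moving the origin to $z$, the law $G$ is supported on $[-R,R]$ and the second moment of $H$ is at most $C$.

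The inequality $h(p,p')\le3\eta$ implies $|p-p'|\le6\eta\sqrt{\min(p,1-p)}+9\eta^2$. For $p=p_{G,\rho}(t_l)$, the minimum is at most $e^{-l^2\Delta^2/2\rho^2+C|l|}$. So (3) gives, for $|l|\le L+1$,

$$\Big|\int e^{lat}D/F\Big|\le e^{CL}(Z+Z^2),\qquad Z=\eta\,e^{(L+1)^2\Delta^2/4\rho^2}.$$

Let $L_*=\rho\sqrt{2\log n}/\Delta$ and $L=\lfloor L_*\rfloor-1-A$, where $A$ is a fixed positive integer. For large $n$ we have $Z\le(\log n)e^{-AL_*\Delta^2/4\rho^2}$. If $A$ is large enough, Lemma 2.2 applies. Since $N=2L_*+O(1)$, its bound is at most $Cr_n$. □

The next construction shows that the order in Lemma 2.2 cannot be improved.

**Lemma 2.4.** *Suppose $\operatorname{dist}(u,\Delta\mathbb Z)\ge\kappa:=\min(R,\Delta)/4$. Define*

$$D_N(t)=F(t)\sin\big((N+1)\arccos w(t)\big)\quad\text{for }|t|\le R,$$

*and $D_N=0$ elsewhere. Then $D_N$ is absolutely continuous, $|D_N|\le C$, and $|D_N'(t)|\le CN(R^2-t^2)^{-1/2}$ on $(-R,R)$. For all large $L$,*

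$$\int e^{lat}D_N/F=0\quad(|l|\le L),\qquad\Big|\int D_N\Big|\ge c\,\varepsilon_N .$$

*Proof.* The regularity claims follow by differentiation, using $D_N(\pm R)=0$ and $1-w(t)^2\ge c(R^2-t^2)$.

On $[-R,R]$ we have $D_N/F=U_N(w)\sqrt{1-w^2}$, where $U_N$ is the Chebyshev polynomial of the second kind. This function is odd, so it is orthogonal to every $\cosh(lat)$. For $1\le l\le L$, the form $\sinh(lat)\,dt$ equals a polynomial in $w$ of degree $2l-1<N$ times $dw$. Orthogonality of $U_N$ gives the remaining moment conditions.

If $w(t)=\cos\phi$ with $0<\phi<\pi$, the boundary values of $J$ are $J(t\pm i0)=e^{\mp i\phi}$. Collapsing $\Gamma_B$ onto $[-R,R]$ shows that $2i\int D_N=\oint_{\Gamma_B}FJ^{N+1}d\zeta$. By (5),

$$\int D_N=(-1)^L\int_{-B}^B\operatorname{Im}F(x+i\pi/a)\,e^{-(N+1)\psi(x)}dx+O(q^{3N}).$$

By (4) and the condition on $u$, we have $|\operatorname{Im}F(i\pi/a)|\ge c$. Laplace's method at $x=0$ gives the lower bound. □

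Finally, signal laws with suitable means can always be realised within (1).

**Lemma 2.5.** *Let $b,\delta>0$. For each group $j$, let $G_j,H_j$ be sub-Gaussian with parameter $b^2\sigma^2$, with means $bM_{j1}$ and $(b+\delta)M_{j1}$. Then $(G_j)$ and $(H_j)$ are the signal laws of two models with mean matrix $\mathbf M$ and parameters $b\mathbf e_1$ and $(b+\delta)\mathbf e_1$.*

*Proof.* Take the first covariate to be $\theta/b$ in the first model and $\theta/(b+\delta)$ in the second. For $i\ge2$, take covariate $i$ in group $j$ to be the constant $M_{ji}$. □

### 2.1. Proof of Theorem 1.1

*Proof.* We first estimate the mean signal of one group. Let $\hat p(t)$ be the fraction of responses above the edge $t$. Let $\mathcal I$ be the smallest closed interval containing all occupied bins.

Call $(H,\rho')$ a *candidate* if $H$ is a law on $\mathcal I\cap n^{-2}\mathbb Z$, the number $\rho'\in n^{-2}\mathbb Z$ satisfies $0<\rho'\le|\mathcal I|$, and

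$$h\big(\hat p(t),p_{H,\rho'}(t)\big)\le2\eta\quad\text{at every edge }t.$$

Choose a candidate whose support has the smallest diameter, and set $\hat\nu=m(H)$. If there is none, set $\hat\nu=0$.

By monotonicity, only the edges in $\mathcal I$ need to be checked. For a given $\rho'$ and a given support interval, the constraints are linear in $H$. On the event below $|\mathcal I|=O(\log n)$, so the search consists of polynomially many linear programs of polynomial size.

Let $G$ be the true signal law and $z$ the centre of its interval. For $n\ge n_0$, the following hold together with probability at least $1-1/n$:

1. every response is within $\log n-\Delta$ of $z$
2. $h(\hat p(t),p_{G,\rho}(t))\le\eta$ at every edge within $\log n$ of $z$
3. the sample mean of the signal is within $\eta$ of $m(G)$

Item 1 follows from the Gaussian tail bound, and item 3 from Hoeffding's inequality. For item 2, Chernoff's bound and the inequality $\mathrm{KL}\ge h^2$ give failure probability at most $2e^{-n\eta^2}$ at each of $O(\log n)$ edges.

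On this event, item 2 extends to all edges. Indeed, at the more distant ones $\hat p$ is $0$ on the right and $1$ on the left, so $h^2\le2\min(p_{G,\rho},1-p_{G,\rho})\le\eta^2$. Item 2 also shows that $\mathcal I\supset[z-R-2\rho,\,z+R+2\rho]$ for large $n$.

Round the signal to the nearest point of $n^{-2}\mathbb Z\cap[z-R,z+R]$, and round $\rho$ to $n^{-2}\mathbb Z$. This changes each $p_{G,\rho}(t)$ by $O(n^{-2})$, hence by $O(1/n)\le\eta$ in the metric $h$. The rounded pair is thus a candidate. Consequently the chosen candidate has support of diameter at most $2R$, and Lemma 2.3 gives $|\hat\nu-m(G)|\le Cr_n$.

Collect these estimates into $\hat{\boldsymbol\nu}\in\mathbb R^k$. The entries of $\widehat{\mathbf M}\boldsymbol\beta_0$ are the sample means of the signals. So, with probability at least $1-k/n$,

$$\xi:=\|\widehat{\mathbf M}\boldsymbol\beta_0-\hat{\boldsymbol\nu}\|_2\le C\sqrt k\,r_n .$$

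As in [Bhowmik et al. 2016], a union bound over the entries gives $\|\widehat{\mathbf M}-\mathbf M\|_F\le1/50$, except with probability $2kd\,e^{-n/(5000kd\sigma^2)}$. The triangle inequality then gives $\delta_{2s}(\widehat{\mathbf M})\le1/2$.

Since $\xi$ is unknown, we use a square-root decoder, following [Petersen & Jung 2022]:

$$\hat{\boldsymbol\beta}\in\arg\min_{\boldsymbol\beta}\ \frac{C_1}{\sqrt s}\|\boldsymbol\beta\|_1+C_2\|\widehat{\mathbf M}\boldsymbol\beta-\hat{\boldsymbol\nu}\|_2 .$$

Let $\hat\xi=\|\widehat{\mathbf M}\hat{\boldsymbol\beta}-\hat{\boldsymbol\nu}\|_2$. Optimality and (2) give

$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2\le C_2(\xi-\hat\xi)+C_2(\xi+\hat\xi)=2C_2\xi .\qquad\square$$

### 2.2. Proof of Theorem 1.2

*Proof.* Assume that the first column attains $\gamma$, which is positive by the restricted isometry condition. Let $b=R/\sigma$ and

$$L=\big\lceil(\rho\sqrt{2\log n}+R)/\Delta\big\rceil+2 .$$

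For group $j$, choose $z_j$ within $\kappa$ of $bM_{j1}$ and at distance at least $\kappa$ from $\Delta\mathbb Z$. In coordinates centred at $z_j$, let $G_j$ have density

$$\frac{1+\chi_jt/R}{\pi\sqrt{R^2-t^2}},\qquad|t|<R.$$

Its mean in these coordinates is $\chi_jR/2$. We can therefore choose $|\chi_j|\le1/2$ so that its mean in the original coordinates is $bM_{j1}$.

Define $\bar H_j=\bar G_j+\alpha_jD_N$. By Lemma 2.4, for $|\alpha_j|\le c/N$ this is a law on the same interval, with density at least half that of $G_j$. The shift in mean, $\alpha_j\int D_N$, can take any value of modulus at most $cr_n$.

Set $\delta=cr_n/\gamma$, and choose $\alpha_j$ so that the shift is $\delta M_{j1}$. Both laws are sub-Gaussian with parameter $R^2$. Lemma 2.5 gives two admissible models whose parameters are $\delta$ apart.

We claim that the total variation distance between their released data tends to zero. This needs an argument because the covariate means and the histograms come from the same individuals. Since $k$ is fixed, it suffices to treat one group. For the rest of this proof, constants may also depend on $\mathbf M$ and $\sigma$.

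Let $(X,Q)$ and $(X',Q')$ be the first covariate and the bin index of one individual under the two models. They have the following properties.

- By (3), the two models give equal probability to each *central* bin, meaning a bin between $t_{-L}$ and $t_L$. By the choice of $L$, the other bins have total probability $o(1/n)$.
- The variables $X,X'$ lie in a fixed bounded interval, and $EX=EX'=M_{j1}$.
- The law of $(X,Q)$ does not depend on $n$. Since $\sup|\alpha_jD_N|\to0$ and $\delta\to0$, the law of $(X',Q')$ converges weakly to it.
- For large $n$, both laws dominate $\pi_0\,\mathrm{Unif}(U)\otimes\delta_{l_0}$. Here $U$ is a fixed small interval around $z_j/b$, $l_0$ is the bin containing $z_j$, and $\pi_0>0$ is fixed.

Couple the pairs as follows. With probability $\pi_0$, draw one pair from the common component and use it for both. Within each central bin, couple the remaining masses by quantiles of the covariate. Couple the noncentral parts arbitrarily.

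Then $P(Q\ne Q')=o(1/n)$. The difference $Y=X'-X$ is bounded and has mean zero. Moreover,

$$E|Y|\le\sum_{l\text{ central}}\int\big|P(X>x,Q=l)-P(X'>x,Q'=l)\big|\,dx+o(1)\longrightarrow0 .$$

The convergence is dominated, because each integrand is at most $P(Q=l)$ and vanishes outside a fixed interval. Hence $EY^2\to0$.

Take $n$ independent copies of this coupling, and let $n_1$ be the number drawn from the common component. Condition on which individuals these are and on the values of all the others. Both histograms are then fixed. The two covariate totals are translates of a sum of $n_1$ uniform variables, and the translations differ by $\sum_iY_i$.

That sum of uniforms has a unimodal density bounded by $C/\sqrt{n_1}$. The conditional total variation distance between the totals is therefore at most $C|\sum_iY_i|/\sqrt{n_1}$. Since $E|\sum_iY_i|\le\sqrt{nEY^2}$, the distance between the released data is at most

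$$nP(Q\ne Q')+P(n_1<\pi_0n/2)+C\sqrt{EY^2}\longrightarrow0 .$$

No estimate is at distance less than $\delta/2$ from both parameters. Under one of the two models, the error is thus at least $\delta/2$ with probability at least $1/2-o(1)$. □

### 2.3. Proof of Theorem 1.3

*Proof.* In this proof, constants may depend on all fixed quantities, but they are uniform for $\Delta$ in a bounded set.

*Upper bound.* Let $\Delta\le1$. Let $G,H$ be sub-Gaussian with parameter $\tau^2$ and have the same bin probabilities. Their means differ by at most $\Delta$. Move the origin to $m(G)$ and fix $\tau_1>\tau$. Then $|D(t)|\le Ce^{-t^2/2\tau_1^2}$.

After dividing $D$ by a constant, its transform $\widehat D(\zeta)=\int D(t)e^{-i\zeta t}dt$ is entire and satisfies

$$\Psi(x):=\sup_{y\in\mathbb R}|\widehat D(x+iy)|\,e^{-\tau_1^2y^2/2}\le1 .$$

The function $\Psi$ is even, and $|m(H)-m(G)|\le C\Psi(0)$. We may assume that $\Psi(0)=e^{-A^2/2}$ with $0\le A<\infty$.

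Apply Hadamard's three-lines theorem to $\widehat D(\zeta)e^{\tau_1^2\zeta^2/2}$ on the strip $0\le\operatorname{Re}\zeta\le A/\tau_1$. The supremum of its modulus on the line $\operatorname{Re}\zeta=x$ is $\Psi(x)e^{\tau_1^2x^2/2}$. Together with $\Psi\le1$, this gives

$$\Psi(x)\le e^{-(A-\tau_1x)_+^2/2},\qquad x\ge0.\tag9$$

For each real $y$, the Schwartz function $e^{yt}(D*\varphi_\rho)(t)$ vanishes at all edges. With $\Omega=2\pi/\Delta$, Poisson summation gives

$$\sum_{l\in\mathbb Z}e^{il\Omega u}\,\widehat D(l\Omega+iy)\,e^{-\rho^2(l\Omega+iy)^2/2}=0 .$$

Isolating the term $l=0$ and taking the supremum over $y$, we obtain

$$\Psi(0)\le2\sum_{l\ge1}\Psi(l\Omega)e^{-\rho^2l^2\Omega^2/2}.$$

Hence $\Psi(0)\le2^{l+1}\Psi(l\Omega)e^{-\rho^2l^2\Omega^2/2}$ for some $l\ge1$. Put $x=l\Omega$ and $\tilde\rho^2=\rho^2-(2\log4)/\Omega^2$, which is positive for small $\Delta$. Using $2^{l+1}\le4^{l^2}$ and (9),

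$$A^2\ge(A-\tau_1x)_+^2+\tilde\rho^2x^2,\qquad x\ge\Omega.$$

In all cases $A\ge\tilde\rho\,\Omega$. If $\tau_1<\tilde\rho$, then $A>\tau_1x$, and expanding the square gives the stronger bound $A\ge(\tau_1+\tilde\rho^2/\tau_1)\Omega/2$.

These bounds hold in every group, and $\|\boldsymbol\beta-\boldsymbol\beta'\|_2\le2\sqrt k\,\|\mathbf M(\boldsymbol\beta-\boldsymbol\beta')\|_\infty$ for $s$-sparse parameters. If $\tau\ge\rho$, use the first bound and let $\Delta\to0$. If $\tau<\rho$, use the second, let $\Delta\to0$, and then let $\tau_1\downarrow\tau$.

*Lower bound.* Fix $0<\tau_0<\tau_*$ and $\tau_0<\tau_2<\tau$. Let $b=\tau/\sigma$ and $G_j=N(bM_{j1},\tau_2^2)$. Move the origin to the bin midpoint nearest $bM_{j1}$. We use a perturbation of Stieltjes' type:

$$D(t)=e^{-t^2/2\tau_0^2}\cos(\xi t),\qquad\xi=\frac\pi\Delta\Big(1+\frac{\rho^2}{\tau_0^2}\Big).$$

Completing the square shows that $(D*\varphi_\rho)(t)$ is a Gaussian function times $\cos(\pi t/\Delta)$. It therefore vanishes at every edge. On the other hand,

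$$\int D=\tau_0\sqrt{2\pi}\,\exp\Big(-\frac{\pi^2}{2\Delta^2}\big(\tau_0+\rho^2/\tau_0\big)^2\Big).$$

Since $\tau_0<\tau_2$, the function $|D'|$ is at most $C(1+\xi)$ times the density of $G_j$. Choose $\vartheta\in(0,1)$ with $\frac{1+\vartheta}{1-\vartheta}\tau_2^2\le\tau^2$. For $|\alpha_j|\le c/(1+\xi)$, the formula $\bar H_j=\bar G_j+\alpha_jD$ defines a law whose density ratio to $G_j$ lies in $[1-\vartheta,1+\vartheta]$.

Every exponential tilt of $G_j$ has variance $\tau_2^2$, so every exponential tilt of $H_j$ has variance at most $\tau^2$. These variances are the second derivatives of the log moment generating function. Thus $H_j$ is sub-Gaussian with parameter $\tau^2$.

Choose the $\alpha_j$ proportional to $M_{j1}$ and apply Lemma 2.5. This gives $\mathcal E(\Delta)\ge c(1+\xi)^{-1}\int D>0$. Letting $\Delta\to0$ and then $\tau_0\uparrow\tau_*$ finishes the proof. □

## 3. Intermediate Tails

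Bounded signals have no error floor, while sub-Gaussian signals do. We now locate the boundary between the two. In this section $\rho$ and $\Delta$ are fixed and known, and $\sigma$ may be any finite number.

Let $v:[0,\infty)\to[0,\infty)$ be increasing, convex and continuously differentiable, with $v'(t)\to\infty$. Consider the condition

$$\int_0^\infty v(t)\,e^{-\Delta t/2\rho^2}\,dt=\infty.\tag{10}$$

**Proposition 3.1.** *If (10) holds and every signal satisfies $P(\theta>t)=O(e^{-v(t)})$, then $\mathbf M$ and the bin probabilities determine $\boldsymbol\beta_0$. If (10) fails, then for every admissible $\mathbf M$ there are two models with different parameters and identical bin probabilities, all of whose signals satisfy $P(|\theta|>t)=O(e^{-v(t)})$.*

Two consequences explain the statement. For tails of the form $\exp(-e^{t/\ell})$ there is a critical bin width: identification is guaranteed exactly when $\Delta\le2\rho^2/\ell$. Also, the first part restricts only one tail, and by reflection either tail will do. A model with nonnegative covariates and coefficients is therefore identified at every bin width.

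Through (3), condition (10) is a form of the classical criteria of Carleman and Krein for the moment problem (see [Koosis 1988; Schmüdgen 2017]). The additional point here is that its failure leaves even the mean undetermined.

*Proof.* Take $u=0$, and let $x_l=\min\{t\ge0:v'(t)\ge la\}$ for $l\ge1$. Exactly $\lfloor v'(t)/a\rfloor$ of the $x_l$ are at most $t$. By Tonelli's theorem, (10) is equivalent to $\sum_le^{-ax_l/2}=\infty$.

Suppose that this series diverges, and let $G$ be a signal law. As in (3), the bin probabilities determine the numbers $A_l=\int e^{lat}\bar G(t)/F(t)\,dt$ for $l\ge0$. These are the moments of a positive measure in the variable $e^{at}\in(0,\infty)$.

The function $lat-v(t)$ is largest on $[0,\infty)$ at $x_l$. Hence $A_l\le Ce^{lax_l}$ with $C$ independent of $l$, and $\sum_{l\ge1}A_l^{-1/2l}=\infty$. Carleman's theorem states that a positive measure on $[0,\infty)$ whose moments satisfy this condition is the only such measure with those moments [Schmüdgen 2017, Chapter 4]. So $G$ is determined. This determines $\mathbf M\boldsymbol\beta_0$, and the restricted isometry condition then determines $\boldsymbol\beta_0$.

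Now suppose that the series converges. Define

$$f_0(\zeta)=\prod_{l\ge1}\big(1+e^{a(\zeta-x_l)/2}\big)^{-2},\qquad f(\zeta)=f_0(\zeta)f_0(-\zeta)\,e^{-\zeta^2/\rho^2}\sin\frac{\pi\zeta}\Delta .$$

The product is analytic for $|\operatorname{Im}\zeta|<2\pi/a$ and positive on $\mathbb R$. Let $\zeta=x+iy$ with $|y|\le\pi/a$. Each exponential in the product then has nonnegative real part, so

$$|1+e^{a(\zeta-x_l)/2}|\ge\max\big(1,e^{a(x-x_l)/2}\big).$$

With constants now depending also on $v$, it follows that $|f_0|\le1$ and $|f_0'/f_0|\le Ce^{ax/2}$. For $x\ge0$ it also follows that

$$|f_0(\zeta)|\le\exp\Big(-a\sum_l(x-x_l)_+\Big)\le e^{-v(x)+v(0)+ax}.$$

The function $D(t)=F(t)\operatorname{Im}f(t+i\pi/a)$ therefore satisfies

$$|D(t)|+|D'(t)|\le Cg(t),\qquad g(t)=e^{-v(|t|)-t^2/4\rho^2}.$$

The Gaussian decay of $f$ justifies shifting contours to the real line. For every integer $l$,

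$$\int e^{lat}D/F=(-1)^l\operatorname{Im}\int e^{lat}f(t)\,dt=0 .$$

By the same shift and (4),

$$\int D=\operatorname{Im}\int F(t-i\pi/a)f(t)\,dt=-e^{-\pi^2\rho^2/2\Delta^2}\int f_0(t)f_0(-t)\,e^{-t^2/2\rho^2}\sin^2\frac{\pi t}\Delta\,dt<0 .$$

Let $G_j$ be the equal mixture of the density proportional to $g$ and a point mass at $2M_{j1}$. Its mean is $M_{j1}$. For small $\delta>0$, the formula

$$\bar H_j=\bar G_j+\delta M_{j1}\,\frac{D}{\int D}$$

defines a law with mean $(1+\delta)M_{j1}$. Both laws are sub-Gaussian and have the required tails. By (3) they have the same bin probabilities, and Lemma 2.5 with $b=1$ supplies the two models. □
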